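# Tight Trade-offs between Noise Injection and Interaction in Imitation Learning with Continuous Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

With continuous actions, a policy that predicts the expert's actions accurately may still perform poorly. The standard remedies are to inject noise into the demonstrations and to query the expert over several rounds. We determine what these remedies can achieve in arbitrary Markov Decision Processes. Suppose that a class $\Pi$ approximates a deterministic expert within $\varepsilon$, and that only the expert's Q-function is Hölder continuous in the action. With horizon $H$, action dimension $m$, and $K\le H/4$ rounds of $n$ episodes, we prove that the best possible learner amplifies $\varepsilon$ by

$$\sqrt{1+\frac{\min\{\log|\Pi|,\;mH\}}{K\log n}},$$

up to universal constants, once $n$ exceeds a polynomial threshold. The lower bound covers every way of collecting data, including DAgger and DART. The upper bound comes from a new procedure, filtered noise injection, and compares the imitator with the noiseless expert. With a single round, its amplification has a bound independent of the horizon, which is impossible for ordinary noise injection. We also reduce imitation to black-box mean squared error regression and extend the analysis to stochastic experts.

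## 1 Introduction

Imitation Learning (IL) builds a controller from the actions of an expert. Its simplest form, Behavioral Cloning (BC), treats the demonstrations as a supervised dataset. Errors of the imitator change the states it visits, so supervised accuracy need not translate into return. Two practices address this problem. *Noise injection* perturbs the executed actions while the demonstrations are recorded (DART, Laskey et al. 2017). *Interaction* alternates between training the imitator and asking the expert to label the states it reaches (Ross and Bagnell 2010; DAgger, Ross, Gordon, and Bagnell 2011).

If the expert belongs to a finite policy class, BC already has sharp guarantees (Foster, Block, and Misra 2024). Guarantees are also known when the class approximates the expert in Hellinger distance (Rohatgi et al. 2025). With continuous actions, however, a model usually matches the expert only up to a small Euclidean error $\varepsilon$, and then the Hellinger distance is maximal. Maran, Metelli, and Restelli (2023) bounded the loss of BC in this regime by a power of $\varepsilon$, whose exponent can vanish as the effective horizon grows. They also obtained a linear bound for noise injection, but only against the noisy expert. Simchowitz, Pfrommer, and Jadbabaie (2025) then showed that, for unstable systems, no learner avoids exponential compounding when it uses noiseless demonstrations alone.

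Positive results without interaction rely on regular dynamics. Block et al. (2023) and Cao and Xie (2026) combine stability with total variation continuity of the imitator. Zhang et al. (2025) prove that noise injection makes repeated interaction unnecessary for smooth deterministic systems with a smooth stabilizing expert. Interaction is known to help for other reasons, such as corrupted labels (Sriraman et al. 2026; Lee, Gil, and Kang 2026) or weaker representations (Viano et al. 2026). To our knowledge, the basic quantitative question has remained open: how much is an action error amplified in a general environment, for a given amount of interaction?

**Original Contributions.** We answer this question with matching upper and lower bounds.

1. We determine the minimax performance gap up to universal constants, jointly in the approximation error, class size, action dimension, horizon, number of rounds and number of episodes (Section 3).
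2. We attain it by *filtered noise injection*. The guarantee is against the noiseless expert and needs no regularity of the dynamics or of the policies (Section 4).
3. We prove the lower bound for all learners, and show that it persists in Lipschitz MDPs. The same argument shows that ordinary noise injection is suboptimal even for a class of two policies (Section 5).
4. We give an efficient reduction from imitation to mean squared error (MSE) regression, and a guarantee for stochastic experts in Wasserstein distance (Section 6).

## 2 Preliminaries

We first fix the notation (Section 2.1) and then describe the learning problem (Section 2.2).

### 2.1 Mathematical Background

**Notation.** We write $[N]=\{1,\dots,N\}$. The norm $\|\cdot\|$ is Euclidean and $\log$ is the natural logarithm. The letters $c$ and $C$ denote positive universal constants. All spaces are standard Borel and all maps are measurable.

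**Wasserstein Distances.** We denote by $\mathcal W$ the $L_1$-Wasserstein distance. We write $\mathcal W_\infty(\nu,\nu')\le\varepsilon$ if $\nu$ and $\nu'$ admit a coupling whose components are almost surely within distance $\varepsilon$.

### 2.2 Markov Decision Processes and Imitation

A Markov Decision Process (MDP) has a state space $\mathcal S$, actions in $\mathbb R^m$, a transition kernel $p$, a reward $r$ with values in $[0,1]$, an initial distribution and a horizon $H$. The state includes the time index. The expected return of a policy is $J^\pi=\mathbb E_\pi\sum_{t=1}^H r(s_t,a_t)$. For a Markov policy, $Q^\pi(s,a)$ is the expected reward-to-go when $a$ is played in $s$ and $\pi$ is followed afterwards.

**The Expert.** The expert $\pi_E$ is a Markov policy. It is deterministic except in Section 6.2. We make two assumptions.

**Assumption 1 (Hölder expert).** There are $L>0$ and $\alpha\in(0,2]$ such that, for all $s$, all $a$, and all $a^E$ in the support of $\pi_E(\cdot|s)$,

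$$Q^{\pi_E}(s,a^E)-Q^{\pi_E}(s,a)\le L\|a-a^E\|^\alpha .$$

This is a continuous version of the recoverability condition of Ross, Gordon, and Bagnell (2011). A Lipschitz Q-function gives $\alpha=1$. An expert that maximizes a Q-function with Lipschitz gradient gives $\alpha=2$. Exponents below one arise for expanding dynamics (Maran, Metelli, and Restelli 2023).

**Assumption 2 (Approximation).** The learner knows $\varepsilon>0$ and a finite class $\Pi$ of maps $\mathcal S\to\mathbb R^m$ with $\log|\Pi|\le d$, where $d\ge1$. Some $\pi_0\in\Pi$ satisfies $\sup_s\|\pi_0(s)-\pi_E(s)\|\le\varepsilon$.

For instance, $\Pi$ may be an $\varepsilon$-cover of an infinite class containing the expert.

**Rounds of Interaction.** A *$(K,n)$-learner* does not know the MDP. It collects $K$ rounds of $n$ episodes each. At every step it observes $s_t$ and the expert's label $a_t^E\sim\pi_E(\cdot|s_t)$, and then executes an action $a_t$ of its choice. This action may depend on internal randomness, on all previous rounds, and on the current episode so far, including the current label. It may not depend on the other episodes of the same round.

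The learner finally returns an imitator $\pi_I$, possibly randomized and history-dependent. The imitator acts without labels or rewards.

BC and noise injection with a fixed noise law have $K=1$. DAgger or DART with $K$ data collection iterations are $K$-round learners.

## 3 The Minimax Performance Gap

Our object of study is

$$\mathfrak G=\sup_{\mathcal S,\,\Pi}\ \inf_{(K,n)\text{-learners}}\ \sup_{\text{MDP},\,\pi_E}\ \mathbb E\big[J^{\pi_E}-J^{\pi_I}\big],$$

where the suprema are subject to Assumptions 1 and 2, with $H,m,d,L,\alpha,\varepsilon$ fixed.

One extreme is well understood. With $K=H$, forward training (Ross and Bagnell 2010) fits one time step per round, and its gap is $LH\varepsilon^\alpha$ plus a term that vanishes with $n$. At the other extreme, the existing assumption-free analysis of noise injection loses a power of $\varepsilon$.

**Example 1.** Consider Gaussian noise with standard deviation $\sigma$, and ignore horizon and dimension factors. The bound of Maran, Metelli, and Restelli (2023) places the noisy imitator within $O(\varepsilon/\sigma)$ of the noisy expert. Under Assumption 1, the noisy expert loses $O(\sigma^\alpha)$. The best choice of $\sigma$ gives $O(\varepsilon^{\alpha/(1+\alpha)})$, which is $O(\sqrt\varepsilon)$ in the Lipschitz case.

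Define the *amplification factor*

$$\Lambda=\sqrt{1+\frac{D}{K\log n}},\qquad D=\min\{d,\,mH\}.$$

**Theorem 1 (Minimax gap).** *Let $L\varepsilon^\alpha\le1$, $1\le K\le H/4$, and $n\ge\max\{2,(Kd/(L\varepsilon^\alpha))^2\}$. Then*

$$c\,H\min\{1,\,L(\Lambda\varepsilon)^\alpha\}\ \le\ \mathfrak G\ \le\ C\,H\min\{1,\,L(\Lambda\varepsilon)^\alpha\}.$$

*Proof.* The hypotheses imply $n\ge K$, so the lower bound follows from Theorem 3. For the upper bound, apply Theorem 2 with $\kappa=1/4$ and $\lambda=(\log n)/8$. Its first term is at most $256LH(\Lambda\varepsilon)^\alpha$. Its second term is at most $2HKd/\sqrt n\le2LH\varepsilon^\alpha$. Finally, no gap exceeds $H$. ∎

**Example 1 (continued).** A single round already achieves the order $\varepsilon^\alpha$, so the loss in the exponent is avoidable. The cost of giving up interaction lies in the other parameters. For $\alpha=1$ and a large class, the optimal one-round gap has order $LH\varepsilon\sqrt{1+mH/\log n}$, until it saturates at $H$.

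**Remark 1.** Below saturation, a learner matches the fully interactive gap $LH\varepsilon^\alpha$ up to a constant if and only if $K\log n$ is at least of order $\min\{d,mH\}$. Episodes can therefore replace rounds only at an exponential cost.

A square-root amplification of the approximation error is also known in misspecified linear bandits (Lattimore, Szepesvári, and Weisz 2020). There it comes from searching over actions. Here the expert reveals the correct action, and the amplification comes entirely from distribution shift.

## 4 Filtered Noise Injection

Example 1 loses a power of $\varepsilon$ because it makes the noisy expert and the noisy imitator close in total variation. A weaker property suffices: events that are rare during data collection should remain rare at deployment. Noise proportional to $\varepsilon$ achieves this. The property also survives any common post-processing, so much of the noise can be removed before the action is executed.

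### 4.1 The Algorithm

Fix $K\le H$, a tolerance $\rho$ and a parameter $\lambda>0$. Split $[H]$ into consecutive blocks $I_1,\dots,I_K$ of length at most $\lceil H/K\rceil$, and set

$$\sigma^2=\frac{\lceil H/K\rceil\rho^2}{\lambda}\le\frac{2H\rho^2}{K\lambda}.\tag{1}$$

Every episode, in training and at deployment, is driven by a *signal* $x_t\in\mathbb R^m$:

$$y_t=x_t+\sigma g_t,\qquad g_t\overset{\text{iid}}{\sim}\mathcal N(0,I_m),\qquad a_t=\Phi(s_1,y_1,\dots,s_t,y_t).$$

The *filter* $\Phi$ is the same in all episodes. The *plain filter* is $a_t=y_t$. The *exponential weights filter* is

$$a_t=\sum_{\pi\in\Pi}w_t(\pi)\,\pi(s_t),\qquad w_t(\pi)\propto\exp\Big(-\frac1{4\sigma^2}\sum_{i\le t}\|y_i-\pi(s_i)\|^2\Big).$$

Under Assumption 2 we take $\rho=\varepsilon$. We use exponential weights if $d<mH$, and the plain filter otherwise. Round $j$ has two steps.

1. Run $n$ episodes. On each block $I_i$ with $i<j$, the signal is the prediction $f_i(s_t)$ of an already fitted policy. From $I_j$ onwards, the signal is the label $a_t^E$.
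2. Choose $f_j\in\Pi$ within distance $\varepsilon$ of all labels observed on $I_j$ in this round. The policy $\pi_0$ is always a valid choice.

The imitator uses the signal $f_j(s_t)$ on $I_j$, for every $j$.

### 4.2 A Bound against the Noiseless Expert

**Theorem 2.** *Under Assumptions 1 and 2, for all $K\le H$, $n\ge1$, $\lambda>0$ and $\kappa\in(0,1)$, filtered noise injection satisfies*

$$\mathbb E\big[J^{\pi_E}-J^{\pi_I}\big]\le 32\,LH\varepsilon^\alpha\Big(1+\frac{D}{K\lambda}\Big)^{\alpha/2}+HK\,e^{\lambda/(2\kappa)}\Big(\frac{2d}{n}\Big)^{1-\kappa}.$$

Appendix A contains the proof, which borrows three ideas.

- The change of measure is the adaptive composition bound for the Gaussian mechanism (Mironov 2017). Kumar, Levine, and Feizi (2022) use a related argument to certify robust policies.
- Denoising a private output onto a known set goes back to Nikolov, Talwar, and Zhang (2013).
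- The error bound for our filter is a sequential relative of the results of Duncan (1970) and Leung and Barron (2006).

**Remark 2.** Taking $K=1$, $n\ge3$ and $\lambda=\kappa=1/\log n$ gives

$$\frac1H\,\mathbb E\big[J^{\pi_E}-J^{\pi_I}\big]\le32L\varepsilon^\alpha(1+d\log n)^{\alpha/2}+\frac{9d}{n}.$$

The right-hand side has no explicit dependence on the horizon or the action dimension. As $\varepsilon\to0$, it recovers the realizable rate of Foster, Block, and Misra (2024).

## 5 The Tightness of the Amplification Factor

We now show that no other way of collecting or using the data does better.

**Theorem 3.** *There is a universal $c_0\in(0,1)$ with the following property. Let $K\le H/4$ and $n\ge\max\{2,K\}$. There is a class $\Pi$ such that every $(K,n)$-learner has an instance satisfying Assumptions 1 and 2 on which*

$$\Pr\Big(\|a_t-\pi_E(s_t)\|\ge c_0\Lambda\varepsilon\ \text{ for at least } c_0H \text{ steps } t\Big)\ge\frac14 .$$

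*The probability is over the training and one episode of the imitator. On this instance,*

$$\mathbb E\big[J^{\pi_E}-J^{\pi_I}\big]\ge\frac{c_0^3}{4}\,H\min\{1,L(\Lambda\varepsilon)^\alpha\}.$$

The construction, given in Appendix B, adapts the fingerprinting idea from differential privacy (Bun, Ullman, and Vadhan 2014). The expert's actions encode a secret key in which a few bits, depending on the initial state, have been flipped. A learner that follows the current labels reproduces the flips. A learner that follows a model fitted on other episodes does not.

The environment detects this difference, and sends the second learner to a new level with a new key. Each round of data reveals at most one more level. After $K$ rounds, the imitator must either enter a level it has never seen or make errors large enough to defeat the detector.

The same proof shows that the class must be used while the data are collected. Let

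$$\bar\Lambda=\sqrt{1+\frac{mH}{K\log n}}.$$

**Corollary 4.** *Let $K=1$, $H\ge4$ and $n\ge2$. Consider a learner whose data collection does not depend on $\Pi$, although its imitator may. For some instance with $|\Pi|\le2$, its expected gap is at least $cH\min\{1,L(\bar\Lambda\varepsilon)^\alpha\}$.*

Thus ordinary noise injection amplifies the error by $\sqrt{mH/\log n}$ on problems where filtering amplifies it by a constant.

One may hope that Lipschitz continuity rules out such instances. Following Maran, Metelli, and Restelli (2023), call an MDP on a metric space $(\mathcal S,d_{\mathcal S})$ *$(L_p,L_r)$-Lipschitz* if $p$ (in $\mathcal W$) and $r$ are Lipschitz with these constants with respect to $d_{\mathcal S}(s,s')+\|a-a'\|$.

**Proposition 5.** *Let $\alpha=1$, $\varepsilon\le1/D$ and $H\ge CK\log(2m/\varepsilon)$. Then Theorem 3 holds, with a smaller universal constant, for $(2,2L)$-Lipschitz MDPs whose state space has diameter one. The expert and all policies in $\Pi$ are $2$-Lipschitz.*

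## 6 Beyond Finite Classes of Deterministic Policies

The plain filter does not use $\Pi$, so the fitting step can be replaced. Both results of this section are proved in Appendix C.

### 6.1 A Reduction to Mean Squared Error Regression

**Assumption 3 (Regression algorithm).** There are an integer $q\ge1$ and a deterministic algorithm $\mathsf R$ with the following property. Let $\nu$ be any finitely supported distribution on $\mathcal S$. Given $q$ independent states from $\nu$ labelled by $\pi_E$, the algorithm returns a function $h$ with

$$\mathbb E\,\mathbb E_{s\sim\nu}\|h(s)-\pi_E(s)\|^2\le\varepsilon^2 .$$

**Theorem 6.** *Under Assumptions 1 and 3, for all $K\le H$ and $n\ge2$, there is a $(K,n)$-learner with*

$$\mathbb E\big[J^{\pi_E}-J^{\pi_I}\big]\le C\,LH(\bar\Lambda\varepsilon)^\alpha+C\,\frac{HKq\log^2(nH)}{\sqrt n}.$$

*In expectation, it makes $O(K\log(nH))$ calls to $\mathsf R$ and does polynomial additional work.*

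Hence any family of experts that can be learned by distribution-free regression can be imitated from one batch of noisy demonstrations, whatever the dynamics, provided Assumption 1 holds. For $K\le H/4$, the factor $\bar\Lambda$ cannot be improved.

### 6.2 Stochastic Experts

**Theorem 7.** *Let $\pi_E$ be a stochastic expert satisfying Assumption 1. Let $\Pi$ be a class of Markov policies with $\log|\Pi|\le d$, where $d\ge1$. Suppose that some $\pi_0\in\Pi$ has $\mathcal W_\infty(\pi_0(\cdot|s),\pi_E(\cdot|s))\le\varepsilon$ for all $s$. For all $K\le H$ and $n\ge2$, there is a $(K,n)$-learner with*

$$\mathbb E\big[J^{\pi_E}-J^{\pi_I}\big]\le C\,LH(\bar\Lambda\varepsilon)^\alpha+6H^2K\sqrt d\;n^{-1/4}.$$

When $d\ge mH$, this matches Theorem 3 for polynomially large $n$. Theorem 1 therefore extends to multimodal experts in that regime.

## 7 Practical Considerations

The analysis suggests scaling the noise with the regression error and with the square root of the number of steps learned per round, as in (1). It also suggests keeping the same noise and filter at deployment. We have not tested these rules experimentally.

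The reduction of Theorem 6 is efficient, whereas the exponential weights filter takes time proportional to $|\Pi|$ per step. Our hard instances have long memory and are not smooth stabilized systems. They are therefore consistent with Zhang et al. (2025), and show that the conclusion of that work needs structure beyond Lipschitz continuity and recoverability.

## 8 Conclusions

We have determined the worst-case amplification of action errors in IL as a function of the amount of interaction. One round of noise injection recovers the expert's own Hölder exponent, and filtering removes the horizon from the amplification. Further rounds reduce what remains at the rate $1/\sqrt K$, and no learner improves on this rate.

Three questions remain open: the exact rate for $H/4<K<H$, the rate for stochastic experts when $d<mH$, and whether the filter can be implemented with a regression oracle.

## Appendix A: Proofs for Filtered Noise Injection

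We use one setup for Theorems 2, 6 and 7. Fix Markov policies $f_1,\dots,f_K$, possibly stochastic. Let $\chi_j(\cdot|s)$ be a coupling of $\pi_E(\cdot|s)$ and $f_j(\cdot|s)$, measurable in $s$. The coupling is needed only in the analysis, and it is unique for deterministic policies. At each time $t\in I_j$, first draw $(a_t^E,\hat a_t)\sim\chi_j(\cdot|s_t)$ and then draw $g_t$.

For $j\in[K+1]$, let $P_j$ be the law of $(s_t,a^E_t,\hat a_t,y_t)_{t\le H}$ when the signal is $\hat a_t$ on $I_1,\dots,I_{j-1}$ and $a_t^E$ afterwards. For $j\le K$, this describes a fresh episode of round $j$. The law $P_{K+1}$ describes the imitator. Define

$$E_j=\{\exists t\in I_j:\ \|\hat a_t-a_t^E\|>\rho\},\qquad \beta_j=P_j(E_j).$$

Let $T$ be the first time at which $\|\hat a_t-a^E_t\|>\rho$, with $T=H+1$ if there is none. The event $\{t<T\}$ is determined before $g_t$ is drawn.

**Lemma 1 (Rare events stay rare).** *For every filter and every $\kappa\in(0,1)$,*

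$$P_{K+1}(E_j)\le e^{\lambda/(2\kappa)}\beta_j^{1-\kappa}.$$

*Proof.* Let $\tau$ be the first $t\in I_j$ with $\|\hat a_t-a_t^E\|>\rho$, or $\infty$ if there is none. Put

$$v_t=(\hat a_t-a_t^E)\,\mathbf 1\{t\in I_j,\ t<\tau\}.$$

By (1), $\sum_t\|v_t\|^2\le\lambda\sigma^2$. Let $P'$ be the law obtained by adding $v_t$ to the signal of $P_j$.

Within the first $j$ blocks, both $P'$ and $P_{K+1}$ use the signal $\hat a_t$ at all times $t<\tau$. The event $\{\tau=t\}$ is determined before $y_t$ is drawn. Hence $P'(E_j)=P_{K+1}(E_j)$.

The laws $P'$ and $P_j$ differ only in the conditional means of the $y_t$. With $g_t$ denoting the noise under $P_j$, their likelihood ratio is

$$Z=\frac{dP'}{dP_j}=\exp\sum_t\Big(\frac{\langle v_t,g_t\rangle}{\sigma}-\frac{\|v_t\|^2}{2\sigma^2}\Big).$$

For $u=1/\kappa$,

$$Z^u\le e^{u^2\lambda/2}\exp\sum_t\Big(\frac{u\langle v_t,g_t\rangle}{\sigma}-\frac{u^2\|v_t\|^2}{2\sigma^2}\Big).$$

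The last exponential has mean one under $P_j$, since $v_t$ is determined before $g_t$. Hölder's inequality gives

$$P'(E_j)\le(\mathbb E_{P_j}Z^u)^{\kappa}\,\beta_j^{1-\kappa}\le e^{\lambda/(2\kappa)}\beta_j^{1-\kappa}.\qquad∎$$

The next lemma is a stopped version of the performance difference lemma (Kakade and Langford 2002).

**Lemma 2.** *Under Assumption 1,*

$$J^{\pi_E}-J^{\pi_I}\le LH\Big(\frac1H\,\mathbb E_{P_{K+1}}\sum_{t<T}\|a_t-a_t^E\|^2\Big)^{\alpha/2}+H\sum_{j=1}^KP_{K+1}(E_j).$$

*Proof.* Work under $P_{K+1}$. For $t\le H$, let $Y_t=\sum_{i<t}r(s_i,a_i)+Q^{\pi_E}(s_t,a_t^E)$. Let $Y_{H+1}$ be the total reward. Then $\mathbb EY_1=J^{\pi_E}$ and $\mathbb EY_{H+1}=J^{\pi_I}$.

Condition on everything up to and including $a_t$. By the Bellman equation, the conditional mean of $Y_t-Y_{t+1}$ is

$$Q^{\pi_E}(s_t,a_t^E)-Q^{\pi_E}(s_t,a_t)\le L\|a_t-a_t^E\|^\alpha .$$

Thus $\mathbb E[Y_1-Y_T]\le L\,\mathbb E\sum_{t<T}\|a_t-a_t^E\|^\alpha$. Since $\alpha\le2$, Jensen's inequality bounds this by the first term of the claim. Finally, $Y_T-Y_{H+1}\le H\,\mathbf 1\{T\le H\}$ and $\{T\le H\}=\bigcup_jE_j$. ∎

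**Lemma 3 (Plain filter).** *Suppose that Assumption 1 holds and that the fitting step guarantees $\mathbb E\beta_j\le\beta$ for all $j$. With the plain filter,*

$$\mathbb E\big[J^{\pi_E}-J^{\pi_I}\big]\le LH\rho^\alpha\Big(1+\frac{2mH}{K\lambda}\Big)^{\alpha/2}+HKe^{\lambda/(2\kappa)}\beta^{1-\kappa}.$$

*Proof.* Under $P_{K+1}$ we have $a_t-a_t^E=(\hat a_t-a_t^E)+\sigma g_t$. Therefore $\mathbb E\sum_{t<T}\|a_t-a_t^E\|^2\le H(\rho^2+m\sigma^2)$. Apply (1) and Lemmas 1 and 2, and average over the training data using the concavity of $b\mapsto b^{1-\kappa}$. ∎

**Lemma 4 (Exponential weights filter).** *Under Assumption 2 and with $\rho=\varepsilon$, the exponential weights filter satisfies*

$$\mathbb E_{P_{K+1}}\sum_{t<T}\|a_t-\hat a_t\|^2\le8\sigma^2d+8H\varepsilon^2 .$$

*Proof.* Put $v_t(\pi)=\pi(s_t)-\hat a_t$ and

$$h_t(\pi)=\frac{\langle g_t,v_t(\pi)\rangle}{2\sigma}-\frac{\|v_t(\pi)\|^2}{4\sigma^2}.$$

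Since $y_t-\pi(s_t)=\sigma g_t-v_t(\pi)$, the weights satisfy $w_t(\pi)=w_{t-1}(\pi)e^{h_t(\pi)}/Z_t$. Here $w_0$ is uniform and $Z_t$ is the normalizing constant. Define

$$U_t=\sum_\pi w_{t-1}(\pi)\exp\Big(h_t(\pi)+\frac{\|v_t(\pi)\|^2}{8\sigma^2}\Big).$$

Each exponential has mean one over $g_t$, so $\mathbb E\prod_{t<T}U_t=1$. Moreover, $a_t-\hat a_t=\sum_\pi w_t(\pi)v_t(\pi)$, and Jensen's inequality gives

$$\frac{U_t}{Z_t}=\sum_\pi w_t(\pi)\,e^{\|v_t(\pi)\|^2/(8\sigma^2)}\ge e^{\|a_t-\hat a_t\|^2/(8\sigma^2)}.$$

The normalizing constants telescope:

$$\prod_{t<T}Z_t=\frac1{|\Pi|}\sum_\pi\exp\sum_{t<T}h_t(\pi)\ \ge\ \exp\Big(-d+\sum_{t<T}h_t(\pi_0)\Big).$$

Combining the last two displays with $\log b\le b-1$ yields

$$\frac1{8\sigma^2}\sum_{t<T}\|a_t-\hat a_t\|^2\le\Big(\prod_{t<T}U_t-1\Big)+d-\sum_{t<T}h_t(\pi_0).$$

For $t<T$ we have $\|v_t(\pi_0)\|\le2\varepsilon$. The terms linear in $g_t$ have mean zero, so the right-hand side has mean at most $d+H\varepsilon^2/\sigma^2$. ∎

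**Proof of Theorem 2.** Condition on the rounds before $j$. The episodes of round $j$ are then i.i.d. Consider a fixed policy that errs by more than $\varepsilon$ somewhere on $I_j$ with probability above $u$. It fits all $n$ episodes with probability at most $e^{-nu}$. A union bound gives $\Pr(\beta_j>u)\le e^{d-nu}$, and so $\mathbb E\beta_j\le(d+1)/n\le2d/n$.

If $d\ge mH$, Lemma 3 gives the claim. Otherwise, Lemma 4, the bound $\|\hat a_t-a_t^E\|\le\varepsilon$ for $t<T$, and (1) give

$$\frac1H\,\mathbb E_{P_{K+1}}\sum_{t<T}\|a_t-a_t^E\|^2\le18\varepsilon^2+\frac{16\sigma^2d}{H}\le32\varepsilon^2\Big(1+\frac d{K\lambda}\Big).$$

Apply Lemmas 1 and 2, and average over the training data as in Lemma 3. ∎

## Appendix B: Negative Results

### B.1 Encoding a Key into Actions

A *key* is a matrix in $\{\pm1\}^{k\times M}$. We write $\mathrm{ham}$ for the Hamming distance between keys. The following lemma is a standard random embedding argument.

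**Lemma 5.** *If $m\ell\ge150kM$, there is a map $G=(G_1,\dots,G_\ell)$ from keys to $(\mathbb R^m)^\ell$ with the following properties.*

*(a) $\|G_i(u)\|\le M\varepsilon/2$ for all $i$ and $u$.*

*(b) If $u$ and $u'$ differ in exactly one entry of each row, then $\|G_i(u)-G_i(u')\|\le\varepsilon$ for all $i$.*

*(c) If $\mathrm{ham}(u,u')\ge kM/8$, then $\|G_i(u)-G_i(u')\|\ge\varepsilon\sqrt M/200$ for at least $\ell/512$ indices $i$.*

*Proof.* Let $N=\lfloor m\ell/k\rfloor\ge150M$, and let $A$ be an $N\times M$ matrix of independent uniform signs. Fix a nonzero $v\in\{0,\pm1\}^M$. Each entry of $Av$ has second moment $\|v\|^2$ and fourth moment at most $3\|v\|^4$. By the Paley–Zygmund inequality, its modulus is at least $\|v\|/2$ with probability at least $3/16$.

By Hoeffding's inequality, at least $N/8$ entries are this large, except with probability $e^{-N/128}$. Since $3^Me^{-N/128}<1$, we can fix an $A$ for which this holds for all such $v$.

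Assign to the rows of the key disjoint sets of $N$ of the $m\ell$ scalar coordinates. Fill the coordinates of row $b$ with $\frac{\varepsilon}{2\sqrt m}Au_b$, and set unassigned coordinates to zero. Every coordinate has modulus at most $M\varepsilon/(2\sqrt m)$. One flip per row changes each coordinate by at most $\varepsilon/\sqrt m$. This proves (a) and (b).

For (c), at least $k/16$ rows differ in at least $M/16$ entries. For each such row, $v=(u_b-u'_b)/2$ has $\|v\|\ge\sqrt M/4$. Hence at least $kN/128\ge m\ell/256$ coordinates of $G(u)-G(u')$ have modulus at least $\varepsilon\sqrt M/(8\sqrt m)$. At least $\ell/512$ indices $i$ contain $m/512$ or more of these coordinates. At those indices the norm is at least $\varepsilon\sqrt M/(8\sqrt{512})\ge\varepsilon\sqrt M/200$. ∎

Call a sequence $\mathbf a\in(\mathbb R^m)^\ell$ *near* a key $u$ if fewer than $\ell/1024$ indices satisfy $\|a_i-G_i(u)\|\ge\varepsilon\sqrt M/400$. Let $U(\mathbf a)$ be the first key, in a fixed order, that $\mathbf a$ is near. If there is none, let $U(\mathbf a)$ be a fixed default key. Property (c) and the triangle inequality give

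$$\mathbf a\text{ is near }z\quad\Longrightarrow\quad\mathrm{ham}(U(\mathbf a),z)<kM/8.\tag{2}$$

A *marking* $F\in[M]^k$ selects one position in each row. Let $\mathcal E(u,z,F)$ be the event that $\mathrm{ham}(u,z)\le kM/4$ and that $u$ and $z$ differ in at least $k/2$ marked positions.

For fixed $u,z$ and uniform $F$, the number of marked differences is a sum of $k$ independent Bernoulli variables with total mean $\mathrm{ham}(u,z)/M$. By Hoeffding's inequality,

$$F\text{ uniform and independent of }(u,z)\quad\Longrightarrow\quad\Pr\big(\mathcal E(u,z,F)\big)\le e^{-k/8}.\tag{3}$$

### B.2 Proof of Theorem 3

**Parameters.** Set

$$k=\lceil64\log n\rceil,\qquad \ell=\Big\lfloor\frac H{4K}\Big\rfloor,\qquad M=\Big\lfloor\frac{D}{1200Kk}\Big\rfloor .$$

Then $\ell\ge H/(8K)$ and $m\ell\ge150kM$. Since $k\le66\log n$, we also have $\Lambda^2\le80000(M+1)$.

All instances use the reward

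$$r(s,a)=1-\min\{1,L\|a-\pi_E(s)\|^\alpha\}.\tag{4}$$

The expert earns reward one at every step from every state, so Assumption 1 holds for any dynamics. The gap equals $\mathbb E\sum_t\min\{1,L\|a_t-\pi_E(s_t)\|^\alpha\}$. Since $\alpha\le2$, the second claim of the theorem follows from the first. It suffices to prove the first claim for an instance drawn at random from a finite family.

Each episode starts with a *context* $\xi$, uniform on $[4(Kn+1)^2]$, which remains part of the state. With probability at least $7/8$, the contexts of the $Kn$ training episodes and of the evaluation episode are all distinct. We condition on any such choice of contexts, and call the evaluation context $\xi_0$. Let $\mathbf e$ be a fixed unit vector.

**The case $M<16$.** Here $\Lambda$ is bounded by a universal constant. Let the state be $(t,\xi)$, let $\Pi=\{0\}$, and let the expert play $\omega_\xi\varepsilon\mathbf e$, with independent uniform signs $\omega_\xi$.

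The evaluation actions are independent of $\omega_{\xi_0}$. Every action is at distance at least $\varepsilon$ from one of $\pm\varepsilon\mathbf e$. So, with conditional probability at least $1/2$, at least $H/2$ actions are at distance at least $\varepsilon$ from the expert's. This proves the claim in this case. From now on, $M\ge16$.

**The instance.** Draw the following independently and uniformly:

- keys $\theta_1,\dots,\theta_K$;
- a sign $\omega$;
- a marking $F_{j,\xi}$ for each $j\in[K]$ and each context $\xi$.

Let $z_{j,\xi}$ be $\theta_j$ with the entries marked by $F_{j,\xi}$ flipped.

An episode consists of $2K$ *segments* of length $\ell$, followed by a *tail* of at least $H/2$ steps. The state records the time, the context, a level $j\in[K+1]$, and the actions already played in the current segment. The initial level is $1$.

The policy $\pi_{\theta,\omega}$ plays:

- $G_i(\theta_j)$ at the $i$-th step of a segment, at level $j\le K$;
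- $0$ in the tail, at level $j\le K$;
- $\omega\varepsilon\sqrt M\,\mathbf e$ at level $K+1$.

Let $\Pi$ consist of these policies for all $(\theta,\omega)$. Then $\log|\Pi|\le(KkM+1)\log2\le d$. The expert is defined in the same way, with $z_{j,\xi}$ in place of $\theta_j$. Assumption 2 follows from Lemma 5(b).

The level can change only at the end of a segment. Suppose that the level is $j\le K$ and that the actions of the segment were $\mathbf a$. Write $U=U(\mathbf a)$. The level becomes $j+1$ if both of the following tests pass, and otherwise it stays $j$.

- **(T1)** $\mathrm{ham}(U,\theta_j)\le3kM/16$.
- **(T2)** $U$ agrees with $\theta_j$ in more than $k/2$ of the positions marked by $F_{j,\xi}$.

Since $\mathrm{ham}(\theta_j,z_{j,\xi})=k\le kM/16$, we have three implications:

$$\text{(T1) and (T2) pass}\ \Longrightarrow\ \mathcal E(U,z_{j,\xi},F_{j,\xi}),\tag{5}$$

$$\text{(T1) passes and (T2) fails}\ \Longrightarrow\ \mathcal E(U,\theta_j,F_{j,\xi}),\tag{6}$$

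$$\text{(T1) fails}\ \Longrightarrow\ \mathbf a\text{ is not near }z_{j,\xi}.\tag{7}$$

For (7), failure of (T1) gives $\mathrm{ham}(U,z_{j,\xi})>kM/8$, and (2) applies.

**An ideal experiment.** Run the learner with two changes to the dynamics. In round $j$, an episode at level $j$ is never promoted. In the evaluation episode, promotion requires only (T1).

Use the same instance, contexts and internal randomness in the real and ideal experiments. They coincide unless, in the ideal experiment, the real rule would decide differently at the end of some segment. We bound the probability of such a disagreement within the ideal experiment.

*Training episodes.* Consider an episode of round $j$ with context $\xi$. Earlier rounds visited only levels below $j$. Its actions are therefore functions of the internal randomness, the keys and markings of levels below $j$, and $z_{j,\xi}$. This is where we use that episodes in the same round do not communicate.

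Because $\theta_j$ is uniform, $z_{j,\xi}$ is independent of $F_{j,\xi}$. Hence, in each segment, $(U,z_{j,\xi})$ is independent of $F_{j,\xi}$. By (5) and (3), a disagreement in that segment has probability at most $e^{-k/8}$.

*The evaluation episode.* No training episode reaches level $K+1$ or has context $\xi_0$. The evaluation episode receives no labels and uses only (T1). Thus its actions, its levels and the keys are jointly independent of $\omega$ and $(F_{j,\xi_0})_{j\le K}$. By (6) and (3), a disagreement in any given segment again has probability at most $e^{-k/8}$.

Since $K\le n$ and $n\ge2$, the total probability of a disagreement is at most

$$2K(Kn+1)\,e^{-k/8}\le4n^3\cdot n^{-8}\le1/8 .$$

**Errors in the ideal evaluation episode.** Suppose first that the final level is at most $K$. Then at least $K$ segments failed (T1). By (7), at least $K\ell/1024\ge H/8192$ actions are at distance at least $\varepsilon\sqrt M/400$ from the expert's.

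Suppose instead that the final level is $K+1$. Every action in the tail is at distance at least $\varepsilon\sqrt M$ from one of $\pm\varepsilon\sqrt M\,\mathbf e$. For at least one of the two signs, this holds for at least $H/4$ actions. The trajectory is independent of $\omega$, so $\omega$ is such a sign with conditional probability at least $1/2$.

In both cases, with probability at least $1/2$, at least $H/8192$ actions are at distance at least $\varepsilon\sqrt M/400$ from the expert's. In the real experiment, this event has probability at least $\frac78\big(\frac12-\frac18\big)>\frac14$. Since $\Lambda^2\le160000M$, the theorem follows. ∎

### B.3 Proof of Corollary 4

Use the construction above with $K=1$ and $d=mH$. If $M<16$, the class already has a single element. Otherwise, give the learner only the class $\{\pi_{\theta,+1},\pi_{\theta,-1}\}$ for the true $\theta$.

Data collection ignores the class. In the ideal experiment, the actions of a training episode therefore still depend on $\theta_1$ only through $z_{1,\xi}$. The imitator may now depend on $\theta_1$ directly, but it remains independent of $\omega$ and $F_{1,\xi_0}$. These are the only properties of the learner that the proof uses. ∎

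### B.4 Proof of Proposition 5

Start from the family of Theorem 3 with horizon $H'=\lfloor H/2\rfloor\ge H/3$. Its amplification factor is $\Lambda'\ge\max\{1,\Lambda/\sqrt3\}$. Set

$$\eta=\frac{c_0\varepsilon}{2\sqrt m},\qquad w=\big\lceil\log_2(\sqrt m/\eta)\big\rceil .$$

For $C$ large enough, $K\le H'/4$ and $2Kw\le H/2$. We modify the family in three ways.

1. The dynamics receive the rounded action $\tilde a=\eta\lfloor a/\eta+\zeta\rfloor$. The floor is coordinatewise, and $\zeta$ is a fresh uniform point of $[0,1]^m$.
2. We insert $w$ idle steps after each segment, and add idle steps at the end to reach horizon $H$. During idle steps, the old state is frozen and all policies play $0$.
3. The new state at time $t$ is the sequence of the $t$ old states visited so far.

The state space consists of all such sequences with a constant context and with level changes only at the ends of segments. At non-idle times, policies act on the last entry. The reward is still (4).

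Consider two distinct states with the same length $t$ and the same context, which first differ at index $i$. Set their distance to $\min\{1,2^{t-i-w}\}$. All other distinct pairs have distance one. This is an ultrametric of diameter one.

*The transitions are Lipschitz.* Any successors of two distinct states $s,s'$ are within distance $2d_{\mathcal S}(s,s')$. Two successors of the same state are within distance $2^{-w}$. With a common $\zeta$, the roundings of $a$ and $a'$ differ with probability at most $\sqrt m\|a-a'\|/\eta$. Hence $\mathcal W(p(\cdot|s,a),p(\cdot|s,a'))\le\|a-a'\|$, and we may take $L_p=2$.

*The policies and rewards are Lipschitz.* Two states at distance less than one share the time $t$, the context, and all entries up to index $t-w$. At a non-idle time, the level either is still the initial one or has not changed since index $t-w$. The expert and each policy in $\Pi$ therefore take the same value at the two states.

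All these values have norm at most one, by Lemma 5(a) and $\varepsilon\max\{1,M\}\le\varepsilon D\le1$. So the policies are $2$-Lipschitz, and the reward (4) is $2L$-Lipschitz.

*The lower bound transfers.* A learner for the new family yields one for the old family, which rounds its own actions and simulates the idle steps. Apply Theorem 3 to this learner. On some instance, with probability at least $1/4$, at least $c_0H'$ rounded actions are at distance at least $c_0\Lambda'\varepsilon$ from the expert's. Rounding moves an action by at most $c_0\varepsilon/2$, so the unrounded actions are at distance at least $c_0\Lambda'\varepsilon/2$. ∎

## Appendix C: Proofs for Regression and Stochastic Experts

Both learners follow Section 4.1 with the plain filter. Only the fitting step changes.

### C.1 Proof of Theorem 6

We convert average accuracy into uniform accuracy on the sample by boosting, following Hanneke, Kontorovich, and Sadigurschi (2019). We then use sample compression (Littlestone and Warmuth 1986) at the level of episodes. Let $\rho=12\varepsilon$ and $B=\lceil9\log(nH)\rceil$.

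**Fitting.** In round $j$, give weight one to each of the at most $nH$ labelled states observed on $I_j$. Say that a function *misses* a state if its error there exceeds $4\varepsilon$. For $b=1,\dots,B$, do the following.

1. Draw $q$ states from the normalized weights and call $\mathsf R$. Repeat until the returned function $h_b$ misses at most a quarter of the total weight.
2. Double the weights of the states that $h_b$ misses.

By Assumption 3 and Markov's inequality, the expected missed fraction is at most $1/16$. Each call therefore succeeds with probability at least $3/4$, and the expected number of calls per round is at most $4B/3$.

The final total weight is at most $nH(5/4)^B<2^{B/2}$. So every training state is missed by fewer than $B/2$ of the functions.

Define $f_j(s)$ as the first of $h_1(s),\dots,h_B(s)$ that is within $8\varepsilon$ of a strict majority of these points. If there is none, use $h_1(s)$. At a training state such a point exists. Since two strict majorities intersect, it is within $12\varepsilon$ of the label.

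**Generalization.** The function $f_j$ is determined by a list of $qB$ training examples, and there are at most $(nH)^{qB}$ lists of indices. Condition on the earlier rounds. For a fixed list, the resulting function is independent of the episodes that do not appear in it, and there are at least $n-qB$ of those. If $n\ge2qB$, it follows that

$$\Pr(\beta_j>u)\le(nH)^{qB}e^{-nu/2},\qquad\text{so}\qquad\mathbb E\beta_j\le\frac{2(qB\log(nH)+1)}n\le\frac{qB^2}{n}.$$

If $n<2qB$, the bound $\mathbb E\beta_j\le qB^2/n$ is trivial. Lemma 3 with $\kappa=1/4$ and $\lambda=(\log n)/8$ completes the proof. ∎

**Optimality of $\bar\Lambda$.** Take the family of Theorem 3 with $d=mH$. Let $\mathsf R$ return the first policy of $\Pi$ within $\varepsilon$ of its $q$ labels. As in the proof of Theorem 2, its error exceeds $\varepsilon$ with probability at most $2d/q$. By Lemma 5(a) and the definition of $\Pi$, its error never exceeds $d\varepsilon$.

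Assumption 3 therefore holds with $q=2d^3$ and accuracy $\sqrt2\,\varepsilon$. A learner that knows $\Pi$ can run this algorithm itself, so Theorem 3 applies to every reduction.

### C.2 Proof of Theorem 7

For a compact set $A\subset\mathbb R^m$, let $A^b$ be its closed $b$-neighborhood. Define

$$\delta_b(\nu,\nu')=\sup_{A\text{ compact}}\{\nu(A)-\nu'(A^b)\}.$$

By Strassen's (1965) theorem, $\delta_b(\nu,\nu')$ is the minimum of $\Pr(\|X-X'\|>b)$ over couplings $(X,X')$ of $\nu$ and $\nu'$. Approximating compact sets from outside shows that the supremum may be restricted to finite unions of closed dyadic cubes. These form a countable family.

The $\mathcal W_\infty$ assumption gives, for all $s$ and all compact $A$,

$$\pi_0(A|s)\le\pi_E(A^\varepsilon|s)\le\pi_0(A^{2\varepsilon}|s)\le\pi_E(A^{3\varepsilon}|s).\tag{8}$$

**Fitting.** We use a minimum distance estimator in the style of Yatracos (1985). For $\pi,\pi'\in\Pi$, let $A_{\pi,\pi'}(s)$ be the first set in the countable family that attains $\delta_{2\varepsilon}(\pi(\cdot|s),\pi'(\cdot|s))$ within $1/n$. This choice is measurable in $s$.

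Let $S(\pi,\pi')$ be the average, over the episodes of round $j$, of

$$\sum_{t\in I_j}\Big(\pi\big(A_{\pi,\pi'}(s_t)\,\big|\,s_t\big)-\mathbf 1\big\{a_t^E\in A_{\pi,\pi'}(s_t)^\varepsilon\big\}\Big).$$

Choose $f_j\in\arg\min_\pi\max_{\pi'}S(\pi,\pi')$. In later rounds and at deployment, the signal on $I_j$ is sampled from $f_j(\cdot|s_t)$.

**Generalization.** Condition on the earlier rounds. Let $\bar S$ be the mean of $S$, and let $\Delta=\max_{\pi,\pi'}|S-\bar S|$. Each episode contributes a value in $[-H,H]$, so Hoeffding's maximal inequality gives

$$\mathbb E\Delta\le H\sqrt{2\log(2|\Pi|^2)/n}\le H\sqrt{6d/n}.$$

The first inequality of (8) gives $\bar S(\pi_0,\pi')\le0$ for all $\pi'$. By the choice of $f_j$, it follows that $\bar S(f_j,\pi_0)\le2\Delta$. The other two inequalities of (8) give, for every $\pi\in\Pi$,

$$\bar S(\pi,\pi_0)+\frac Hn\ \ge\ \mathbb E_{P_j}\sum_{t\in I_j}\delta_{2\varepsilon}\big(\pi(\cdot|s_t),\pi_0(\cdot|s_t)\big)\ \ge\ \mathbb E_{P_j}\sum_{t\in I_j}\delta_{3\varepsilon}\big(\pi(\cdot|s_t),\pi_E(\cdot|s_t)\big).$$

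Let $\chi_j(\cdot|s)$ be an optimal coupling for the cost $\min\{1,(\|x-x'\|/\varepsilon-3)_+\}$. For a bounded continuous cost, optimal couplings can be chosen measurably in the marginals (Villani 2009, Corollary 5.22).

This cost lies between $\mathbf 1\{\|x-x'\|>4\varepsilon\}$ and $\mathbf 1\{\|x-x'\|>3\varepsilon\}$. Under $\chi_j(\cdot|s)$, the distance therefore exceeds $4\varepsilon$ with probability at most $\delta_{3\varepsilon}(f_j(\cdot|s),\pi_E(\cdot|s))$. With $\rho=4\varepsilon$, a union bound over $t\in I_j$ gives $\beta_j\le2\Delta+H/n$. Hence

$$\mathbb E\beta_j\le6H\sqrt{d/n}.$$

Apply Lemma 3 with $\kappa=1/4$ and $\lambda=(\log n)/16$. The first term is at most $CLH(\bar\Lambda\varepsilon)^\alpha$. The second is at most

$$HK\,n^{1/8}\big(6H\sqrt{d/n}\big)^{3/4}\le6H^2K\sqrt d\;n^{-1/4}.\qquad∎$$
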